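# Dimension-Free Sample Complexity of Convex Semi-Infinite Programming under a Uniform Level-Set Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many constraints must be inspected to solve a convex Lipschitz semi-infinite program to accuracy $\epsilon$, uniformly in the number of variables. The index is controlled only by a uniform level-set bound: at every decision, a random constraint is within $t\le 1$ of the worst one with probability at least $t^d$. No bound is placed on the Lipschitz constant in the index. Over general convex subsets of the unit ball, the answer is $\Theta(\epsilon^{-d-2})$. The lower bound holds for linear constraints, and for methods that choose indices adaptively and reuse constraints freely. The fixed sampling scheme of Wei, Haskell and Zhao, which discards each batch after one step, is therefore optimal in this class up to a logarithm. The same holds under strong convexity, with $\epsilon^{-d-1}$. When the decision set is the ball itself, there is a phase transition: the answer has order $\epsilon^{-d-2}$ for $d>1$, $\epsilon^{-3}/\ln(1/\epsilon)$ for $d=1$, and $\epsilon^{-3d}$ for $0<d<1$.

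## 1 Introduction

This paper asks whether a sampling method for semi-infinite programming (SIP) must pay for fresh constraints at every iteration. Wei, Haskell and Zhao [1] run the cooperative stochastic approximation (CSA) method of [2] for about $\epsilon^{-2}$ iterations. In each one, they draw a batch large enough to contain an $\epsilon$-worst constraint, take one subgradient step, and discard the batch. A single batch is already accurate at each fixed decision with high probability, so this looks wasteful. We show that, under the level-set bound on which their analysis rests, the product of the iteration count and the batch size is in general unavoidable. We also find exactly when it can be beaten on the Euclidean ball.

### 1.1 Previous work

Write $\varphi(t)$ for a lower bound on the probability of drawing a constraint within $t$ of the worst one.

*Scenario methods*: These solve one sampled program, whose violation probability is bounded in [3, 4]. Level-set bounds convert this into guarantees on the worst-case violation and the optimal value [5, 6]; see [7] for a refinement. With $n$ variables, the sample size in [6] has order $n/\varphi(\epsilon)$.

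*Dimension-free methods*: The error bounds of [1] give $O(\epsilon^{-2}\ln(1/\epsilon)/\varphi(\epsilon/2))$ samples for every $n$. Random subgradient steps for convex feasibility are studied in [8], and margin bounds for structured scenario programs in [9].

*Lower bounds*: We know of no earlier minimax bound that combines the factors $\epsilon^{-2}$ and $1/\varphi(\epsilon)$ under a level-set bound. The standard constructions do not apply. Those of learning theory [10] hide many rare constraints that can be violated one at a time, which a level-set bound forbids. Those of stochastic optimization [11] use two-sided noise, whereas a sampled constraint lies below the worst-case constraint everywhere. Codes are used in [12] to defeat empirical risk minimization, but not every method.

*Techniques*: We borrow replicated and polynomial secret sharing [13, 14], the Bessel bound on influences of a monotone Boolean function [15], sup-convolution [16], and localization with fresh samples [17].

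### 1.2 Contributions

All results concern Lipschitz convex problems under a level-set bound. They count inspected constraints, not arithmetic operations.

1. For general decision sets and every level-set bound with $\varphi(0+)=0$, we prove that order $1/(\epsilon^2\varphi(\epsilon))$ constraints are necessary and sufficient, up to constant rescaling of $\epsilon$. Under $\mu$-strong convexity we obtain $1/(\mu\epsilon\varphi(\epsilon))$, up to a further logarithm.
2. For the Euclidean ball and $\varphi(t)=\min\{t^d,1\}$, we find the exact order for every $d>0$. Its exponent is $\min\{d+2,3d\}$. For $d\le1$ it is attained by solving scenario programs in shrinking trust regions.
3. The main hard instances have very large dimension. For $d>1$ and general decision sets, we show that polynomial dimension suffices.

Section 2 fixes the model. Sections 3 and 4 state the results for general decision sets and for the ball. Section 5 contains the proofs, and Section 6 concludes.

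**Notation.** Norms are Euclidean. The closed ball of radius $r$ about $x$ is $B_r(x)$, and $B=B_1(0)$. The letters $c,c'$ denote positive absolute constants. The constants $c_d$, and those hidden in $O$, $\Omega$ and $\Theta$, depend at most on $d$.

## 2 Preliminaries

We consider
$$f^*=\min_{x\in\mathcal X}\Big\{f(x):\ G(x):=\max_{\delta\in\Delta}g(x,\delta)\le0\Big\}\tag{1}$$
under the following conditions.

- **A1** The set $\mathcal X\subset B\subset\mathbb R^n$ is convex and compact.
- **A2** The functions $f$ and $g(\cdot,\delta)$ are convex and 1-Lipschitz on $\mathcal X$.
- **A3** The set $\Delta$ is a compact metric space with a Borel probability measure $Q$, and $g$ is continuous.
- **A4** Problem (1) is feasible. We write $x^*$ for a solution.

We call $G(x)-g(x,\delta)\ge0$ the *deficit* of $\delta$ at $x$. Throughout, $\varphi:(0,\infty)\to(0,1]$ is nondecreasing and $\varphi(0+)=0$.

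**Assumption 2.1** (uniform level-set bound). For all $x\in\mathcal X$ and $t>0$,
$$Q\{\delta:\ G(x)-g(x,\delta)\le t\}\ge\varphi(t).$$

This is [6, Definition 3.1], written in terms of the tail probability. The fixed sampling analysis of [1] uses its Lipschitz constant in $\delta$, and its hypothesis on $Q$, only through this property. The main example is $\varphi_d(t)=\min\{t^d,1\}$ for real $d>0$. Up to constants, a Lipschitz function on $[0,1]^d$ gives $\varphi_d$, and a smooth function on a circle gives $\varphi_{1/2}$.

**Definition 2.2.** A *method* knows all the data except $g$. It inspects at most $M$ indices, chosen adaptively and possibly at random. Inspecting $\delta$ reveals the whole function $g(\cdot,\delta)$. The method *succeeds* on an instance if, with probability at least $2/3$, its output $\hat x\in\mathcal X$ satisfies $f(\hat x)-f^*\le\epsilon$ and $G(\hat x)\le\epsilon$.

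Let $\mathsf M(\epsilon,\varphi)$ be the least $M$ for which some method succeeds on all instances, in all dimensions, that satisfy A1–A4 and Assumption 2.1. Define $\mathsf M_{\rm ball}$ by restricting to $\mathcal X=B$. Define $\mathsf M_\mu$ by requiring $f$ and every $g(\cdot,\delta)$ to be $\mu$-strongly convex.

The model includes Metropolis–Hastings sampling, with each evaluated proposal counted as an inspection. It does not supply an exact Gibbs sampler for free.

**Lemma 2.3** ([1, Theorems 3.2 and 3.6], Euclidean case). *Suppose CSA runs for $N$ iterations, each using an index with deficit at most $t$ at the current iterate. Then its optimality gap and constraint violation are at most $c/\sqrt N+t$. In the $\mu$-strongly convex case they are at most $c/(\mu N)+t$.*

By a union bound, the hypothesis holds with probability at least $2/3$ if each iteration uses the best of $\lceil\ln(3N)/\varphi(t)\rceil$ fresh samples.

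**Remark 2.4.** If $g(x,\cdot)$ is known to be 1-Lipschitz on $[0,1]^d$, a grid of $O(\epsilon^{-d})$ constraints suffices. Our lower bounds therefore do not extend to that subclass. The hard instances have finite $\Delta$, so they are Lipschitz in $\delta$, but with no uniform bound on the constant.

## 3 Sample Complexity for General Decision Sets

Our first result shows that only the logarithm can be removed from the sample count of [1].

**Theorem 3.1.** *Suppose $0<\epsilon<1/5$ and $\varphi(5\epsilon)<1/6$. Then*
$$\frac{1}{600\,\epsilon^2\varphi(5\epsilon)}\le\mathsf M(\epsilon,\varphi)\le\frac{c}{\epsilon^2\varphi(\epsilon/45)}.$$
*The lower bound holds with $f=0$, affine constraints and a polytope $\mathcal X$. The upper bound uses only i.i.d. samples from $Q$. In particular, $\mathsf M(\epsilon,\varphi_d)=\Theta(\epsilon^{-d-2})$ for every $d>0$.*

One might hope to use fewer batches by making each one more accurate. The next result shows that no positive level of pointwise accuracy is enough.

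**Proposition 3.2.** *For every $0<\epsilon<1/5$ and every $\alpha>0$, there is a family of instances satisfying A1–A4, with affine constraints and*
$$\mathbb E_{\delta\sim Q}\,g(x,\delta)\ge G(x)-\alpha\qquad\text{for all }x\in\mathcal X,$$
*such that any method succeeding on the whole family needs $1/(200\epsilon^2)$ inspections.*

For $\alpha=0$, by continuity, one sample reveals $G$ almost surely.

The faster rate of [1] under strong convexity is also sharp.

**Theorem 3.3.** *Suppose $0<\epsilon\le\mu$, $196\mu\epsilon<1$ and $\varphi(7\epsilon)<1/6$. Then*
$$\frac{c}{\mu\epsilon\,\varphi(7\epsilon)}\le\mathsf M_\mu(\epsilon,\varphi)\le\frac{c'\ln(1/(\mu\epsilon))}{\mu\epsilon\,\varphi(\epsilon/2)}.$$

For $\varphi=\varphi_d$, the instances behind these two theorems and Theorem 4.1 below have dimension up to doubly exponential in a power of $1/\epsilon$. A second construction avoids this on polytopes when $d>1$.

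**Theorem 3.4.** *Fix $d>1$ and $\varphi=\varphi_d$. For all small $\epsilon$, the lower bound $\Omega(\epsilon^{-d-2})$ holds with $f=0$, affine constraints and a polytope in dimension $n=O(\epsilon^{-18})$.*

## 4 Sample Complexity on the Euclidean Ball

When $\mathcal X=B$, the level-set bound holds in a full neighborhood of each interior point. This changes the answer exactly when $d\le1$.

**Theorem 4.1.** *Fix $d>0$. As $\epsilon\to0$,*
$$\mathsf M_{\rm ball}(\epsilon,\varphi_d)=\begin{cases}\Theta(\epsilon^{-d-2}),&d>1,\\ \Theta\big(\epsilon^{-3}/\ln(1/\epsilon)\big),&d=1,\\ \Theta(\epsilon^{-3d}),&d<1.\end{cases}$$
*The upper bounds use only i.i.d. samples from $Q$.*

For $d=1/2$, for example, the order is $\epsilon^{-3/2}$ on the ball and $\epsilon^{-5/2}$ on general polytopes.

The improvement rests on a dimension-free bound for the value of a scenario program. For i.i.d. samples $\delta_1,\dots,\delta_M$ from $Q$ and a nonempty compact convex set $C\subset\mathcal X$, put
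$$\hat G(x)=\max_{i\le M}g(x,\delta_i),\qquad Z(C)=\min_CG-\min_C\hat G\ge0.$$
For $u\ge1$, let $\Psi_d(u)=u^{2d}$ if $d<1$, and let $\Psi_1(u)=u^2/(1+\ln u)$.

**Proposition 4.2.** *Let $\mathcal X=B$ and let Assumption 2.1 hold with $\varphi_d$, where $d\le1$. Let $0<r<1$ and $D\ge r$, and fix a nonempty compact convex set $C\subset(1-r)B$ of diameter at most $D$. If $M\ge r^{-d}\Psi_d(D/r)$, then $\mathbb EZ(C)\le c_d\,r$.*

This controls the value of the sampled problem but not its minimizer. Algorithm 1 turns it into a guarantee on a decision.

> **Algorithm 1** (scenario programs in shrinking trust regions)
>
> **Input:** $r\in(0,1)$. Set $\beta=2/\sqrt5$, $D_k=2\beta^k$, $r_k=r\beta^{k/3}$ and $N=\min\{k:D_k\le r\}$. For $k<N$, set $M_k=\lceil r_k^{-d}\Psi_d(D_k/r_k)\rceil$.
>
> Draw $M_0$ samples and compute $\hat f=\min\{f(x):x\in(1-r)B,\ \hat G(x)\le r\}$.
>
> Set $\hat{\mathcal X}=\{x\in(1-r)B:f(x)\le\hat f\}$ and choose $x_0\in\hat{\mathcal X}$.
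>
> **For** $k=0,\dots,N-1$: form $\hat G_k$ from $M_k$ fresh samples, and let $x_{k+1}$ be its least-norm minimizer over $C_k=\hat{\mathcal X}\cap B_{D_k/\sqrt5}(x_k)$.
>
> **Output:** $x_N$.

## 5 Proofs of Main Results

Subsection 5.1 proves the lower bounds, and Subsection 5.2 proves the upper bounds.

### 5.1 Lower Bounds

#### 5.1.1 Hiding a secret in the constraints

A *sharing scheme* consists of a finite set $W$ of secrets and a finite set $\Pi$ of players. Player $p$ has a share $\sigma_p(w)$ of each secret $w$, and a weight $\theta_p\ge0$. We require *privacy*: if $S\subset\Pi$ has total weight at most $1/2$, then for every $w$, at least 10 secrets (counting $w$) have the same shares as $w$ on $S$. There is always a null player $0$, with weight zero and a constant share.

Suppose we have functions $g_{p,w}$ on $\mathcal X$ that depend on $w$ only through $\sigma_p(w)$. Put $G_w=\max_pg_{p,w}$. Let $\pi$ be a positive rational probability vector on $\Pi$. Take a finite $\Delta$ for which every $\pi_p|\Delta|$ is an integer, and let $Q$ be uniform. Each secret $w$, together with each labeling $\Lambda:\Delta\to\Pi$ satisfying $Q(\Lambda^{-1}(p))=\pi_p$, defines an instance
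$$g(x,\delta)=g_{\Lambda(\delta),w}(x),\qquad G=G_w.$$

**Lemma 5.1.** *Suppose $G_w+G_{w'}>2\epsilon$ on $\mathcal X$ whenever $w\ne w'$. Then a method that succeeds on all these instances has $M\ge1/(4\bar\theta)$, where $\bar\theta=\sum_p\pi_p\theta_p$.*

*Proof.* Choose $w$ and $\Lambda$ independently and uniformly. Fix the method's internal randomness so that its success probability remains at least $2/3$. We may assume that it inspects $\min\{M,|\Delta|\}$ distinct indices and is told the label and share of each.

Given $w$ and the labels seen so far, the remaining labels are uniformly arranged. The observed labels thus form a sample without replacement, and each has law $\pi$. By Markov's inequality, the set $S$ of observed players has weight above $1/2$ with probability at most $2M\bar\theta$.

Now fix $\Lambda$ and a transcript in which $S$ has weight at most $1/2$. By privacy, at least 10 secrets produce this transcript. The output satisfies $G_w(\hat x)\le\epsilon$ for at most one of them. Hence $2/3\le2M\bar\theta+1/10$. ∎

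We usually specify *masses* $m_p>0$ for $p\ne0$, with $\sum m_p<1/2$. We then choose rational $\pi_p\in[m_p,2m_p]$ and give the remaining probability to the null player. Lemma 5.1 becomes
$$M\ge\Big(8\sum_{p\ne0}m_p\theta_p\Big)^{-1}.\tag{2}$$

#### 5.1.2 A monotone embedding

Take the null player, a player $*$ of weight 1, and finitely many players with weights in $(0,1)$. Let $\mathcal S$ be the family of subsets of $\Pi\setminus\{0\}$ with weight at most $1/2$. Put
$$W=\{1,\dots,10\}^{\mathcal S},\qquad w^I=(w_S:\ S\in\mathcal S,\ S\cap I=\emptyset)\quad\text{for }I\subset\Pi\setminus\{0\}.$$
Player $p\ne0$ receives the share $w^{\{p\}}$. No member of $S$ sees the coordinate $w_S$, so privacy holds. This is the share pattern of [13].

Let $I$ be a random set containing each $p\neq 0$ independently with probability $\theta_p$, and let $\nu$ be its law. With orthonormal vectors $\mathbf e_{I,z}$ indexed by sets $I$ and values $z$ of $w^I$, define
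$$x_w=\sum_I\sqrt{\nu(I)}\,\mathbf e_{I,w^I},\qquad a_{p,w}=\frac1{\theta_p}\sum_{I\ni p}\sqrt{\nu(I)}\,\mathbf e_{I,w^I}.$$
Then $\|x_w\|=1$, $\|a_{p,w}\|=\theta_p^{-1/2}$ and $a_{*,w}=x_w$. If $p\in I$, then $w^I$ is a function of $w^{\{p\}}$. Hence $a_{p,w}$ depends only on the share of $p$. Set
$$K=\operatorname{conv}\{x_w:w\in W\},\qquad \ell_{p,w}(x)=1-\langle a_{p,w},x\rangle,\qquad \ell_{0,w}=0,\qquad \ell_w=\ell_{*,w}.$$

**Lemma 5.2.** *We have $\ell_w(x_w)=0$, and the following hold at every point of $K$.*

1. *$0\le\ell_{p,w}\le\ell_w\le1$.*
2. *$\ell_w+\ell_{w'}\ge1/2$ for $w\ne w'$.*
3. *Over any $P$ players of a common weight $\theta\in(0,1)$, the average of $\ell_w-\ell_{p,w}$ is at most $(P\theta)^{-1/2}$. Hence at least half of them have $\ell_w-\ell_{p,w}\le2(P\theta)^{-1/2}$.*

*Proof.* The last sentence is Markov's inequality. The other inequalities are affine in the point, so it suffices to check them at vertices. Fix $w,w'$ and let $A$ be the event $w^I=(w')^I$. Then
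$$\langle x_w,x_{w'}\rangle=\nu(A),\qquad\langle a_{p,w},x_{w'}\rangle=\nu(A\mid p\in I).$$
Enlarging $I$ deletes coordinates from $w^I$, so $A$ is an increasing event. Therefore $u_p:=\nu(A\mid p\in I)-\nu(A)\ge0$. This proves part 1.

If $w_S\ne w'_S$, then $A$ requires $I\cap S\ne\emptyset$. Thus $\nu(A)\le\sum_{p\in S}\theta_p\le1/2$. The secret of any vertex differs from at least one of two distinct secrets, which gives part 2.

For part 3, the variables $\chi_p=(\mathbf 1_{p\in I}-\theta)/\sqrt{\theta(1-\theta)}$ are orthonormal, and $\mathbb E[\mathbf 1_A\chi_p]=\sqrt{\theta/(1-\theta)}\,u_p$. Bessel's inequality gives $\theta\sum_pu_p^2\le1$. Cauchy–Schwarz then bounds the average of the $u_p$ by $(P\theta)^{-1/2}$. ∎

Increasing $P$ makes a typical constraint arbitrarily accurate at each point. It does not reduce the number of shares needed to learn the secret.

#### 5.1.3 General decision sets

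*Proof of the lower bound in Theorem 3.1.* Put $h=5\epsilon$. Besides $0$ and $*$, use $P$ players of weight $\theta=h^2$. Let $\mathcal X=K$, $f=0$ and $g_{p,w}=h\ell_{p,w}$. These constraints are 1-Lipschitz. By Lemma 5.2, $G_w=h\ell_w$, the point $x_w$ is feasible, and $G_w+G_{w'}\ge h/2>2\epsilon$.

Choose $t_0\in(0,h)$ with $\varphi(t_0)\le\theta\varphi(h)$. Then choose $P$ with $2h(P\theta)^{-1/2}\le t_0$. Give each of the $P$ players mass $2\varphi(h)/P$, and set $m_*=\varphi(t_0)$. The total mass is at most $3\varphi(h)<1/2$. Assumption 2.1 holds in three ranges:

- For $t\ge h$, every deficit is at most $t$.
- For $t_0\le t<h$, at least half of the $P$ players have deficit at most $t_0$. Their mass is at least $\varphi(h)$.
- For $t<t_0$, player $*$ has deficit zero and mass $\varphi(t_0)$.

Since $\sum m_p\theta_p\le3\theta\varphi(h)$, inequality (2) gives
$$M\ge\frac1{24\,\theta\,\varphi(h)}.\tag{3}$$
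This is the claimed bound. ∎

*Proof of Proposition 3.2.* Use the same functions. Choose small positive rationals $\pi_0\le\alpha/2$ and $\pi_*\le\theta$, and split the remaining probability equally among the $P$ players. The expected deficit is at most $h\pi_0+h(P\theta)^{-1/2}$, which is at most $\alpha$ for large $P$. Since $\bar\theta\le2\theta$, Lemma 5.1 gives $M\ge1/(8h^2)$. ∎

*Proof of Theorem 3.3.* The upper bound follows from Lemma 2.3 with $t=\epsilon/2$. For the lower bound, put $h=7\epsilon$, $R=\sqrt{\epsilon/\mu}\le1$ and $\theta=196\mu\epsilon$. Let
$$\mathcal X=RK,\qquad f(x)=\frac\mu2\|x\|^2,\qquad g_{p,w}(x)=h\ell_{p,w}(x/R)+\frac\mu2(\|x\|^2-R^2).$$
The Lipschitz constants are at most $h/(R\sqrt\theta)+\mu R\le1/2+1/14$. The point $Rx_w$ is feasible. The quadratic term lies in $[-\epsilon/2,0]$, so $G_w+G_{w'}\ge h/2-\epsilon>2\epsilon$. This term does not affect deficits. Choosing $t_0$, $P$ and the masses as before gives (3). ∎

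#### 5.1.4 The Euclidean ball

Extending the constraints from $K$ to $B$ creates deficits proportional to their squared slopes. More accurate players must therefore be flatter, and so must have larger weights. We use one group of players for each scale.

*Proof of the lower bounds in Theorem 4.1.* Let $h=5\epsilon$ be small. For $j=1,\dots,J$, take a group of $P$ players of weight $\theta_j=4h^22^j$, where $J$ is the largest integer with $\theta_J<1$. Thus $4h^2<2^{-J}\le8h^2$. Choose $P$ so that $2(P\theta_j)^{-1/2}\le2^{-j}$ for all $j$.

For $x\in B$, let $\bar x$ be its projection on $K$ and let $\rho=\|x-\bar x\|$. Put $f=0$ and
$$H_{p,w}(x)=\min_{y\in K}\Big\{h\ell_{p,w}(y)+\tfrac12\|x-y\|\Big\},\qquad g_{p,w}(x)=\max\{\rho,H_{p,w}(x)\}.$$
Each $g_{p,w}$ is convex, 1-Lipschitz and determined by the share of $p$. By Lemma 5.2, $G_w=g_{*,w}$, all deficits are at most $h$, and $G_w(x_w)=0$.

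Let $s\le1/2$ be the norm of the gradient of $h\ell_{p,w}$. In group $j$ we have $s^2=2^{-j}/4$. For $y\in K$ and $u=\|y-\bar x\|$, the projection inequality and Cauchy–Schwarz give
$$\tfrac12\|x-y\|\ge\tfrac12\sqrt{\rho^2+u^2}\ge su+\rho\sqrt{\tfrac14-s^2}\ge su+\rho\big(\tfrac12-2s^2\big).$$
Consequently,
$$h\ell_{p,w}(\bar x)+\rho/2-2s^2\rho\ \le\ H_{p,w}(x)\ \le\ h\ell_{p,w}(\bar x)+\rho/2.\tag{4}$$
In particular $G_w(x)\ge h\ell_w(\bar x)$, so $G_w+G_{w'}>2\epsilon$ on $B$.

If $\rho\ge2h$, then (4) shows that all constraints equal $\rho$ at $x$. Otherwise, a player $p$ in group $j$ has deficit at most $h(\ell_w-\ell_{p,w})(\bar x)+h2^{-j}$. In both cases, at least half of group $j$ has deficit at most $t_j:=2h2^{-j}$.

Give group $j$ total mass $2(2t_j)^d$, split equally, and set $m_*=t_J^d$. The total mass is $O(h^d)$, hence below $1/2$. Group $j$ verifies Assumption 2.1 for $t\in[t_j,2t_j]$. Player $*$ verifies it for $t\le t_J$, and it is trivial for $t\ge h$. Finally,
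$$\sum_pm_p\theta_p=O\Big(h^{d+2}\sum_{j=1}^J2^{(1-d)j}+h^{3d}\Big).$$
This is $O(h^{d+2})$ for $d>1$, $O(h^3\ln(1/h))$ for $d=1$, and $O(h^{3d})$ for $d<1$. Now apply (2). ∎

#### 5.1.5 Polynomial dimension

*Proof of Theorem 3.4.* Put $h=5\epsilon$, $\tau=\min\{1,(d-1)/2\}$, $k=\lfloor c_dh^{-2}\rfloor$ and $J=\lceil\log_2(k+1)\rceil$. For $j=0,\dots,J$, let
$$P_j=\lceil k2^{-\tau j}\rceil,\qquad b_j=\lceil2^{(1+\tau)j}\rceil.$$
Choose $c_d>0$ small enough that $T:=\sum_jP_j\le h^{-2}$. Let $q$ be a prime between $2^JTb_J$ and twice that number. Then $q=O(k^4)$ and $\eta:=b_J/q\le2^{-J}/T$.

*The scheme.* The secrets are the polynomials of degree at most $k$ over $\mathbb F_q$. Besides the null player, there are $P_j$ players in group $j$. Each owns a block of $b_j$ field elements, and all blocks are disjoint. Its share is the list of values of $w$ on its block, and its weight is $b_j/(2k)$.

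Players of total weight at most $1/2$ know at most $k$ values. This leaves at least $q\ge10$ secrets, so privacy holds. Two distinct secrets give equal shares to at most $k/b_j\le2^{-j}P_j$ players of group $j$. They do so for no player of group $J$, since $b_J>k$.

*The embedding.* Regard the share $\sigma_p(w)$ as the coefficient list of a polynomial $s_{p,w}$ of degree below $b_J$. In dimension $n=Tq^2=O(\epsilon^{-18})$, define
$$u_{p,w}=\frac1{\sqrt q}\sum_{z\in\mathbb F_q}\mathbf e_{p,z,s_{p,w}(z)},\qquad x_w=\frac1{\sqrt T}\sum_{p\neq0}u_{p,w},\qquad g_{p,w}(x)=h\big(1-\sqrt T\langle u_{p,w},x\rangle\big).$$
Let $g_{0,w}=0$ and $\mathcal X=\operatorname{conv}\{x_w\}\subset B$. The constraints are 1-Lipschitz. The value $g_{p,w}(x_{w'})$ is zero if the two shares agree, and lies in $[h(1-\eta),h]$ otherwise. In particular, $x_w$ is feasible.

Write $x=\sum_{w'}\lambda_{w'}x_{w'}$ as a convex combination, and put $U=h(1-\lambda_w)$. Then $0\le g_{p,w}(x)\le U$ for all $p$, and $g_{p,w}(x)\ge(1-\eta)U$ in group $J$. Hence $G_w+G_{w'}\ge(1-\eta)h>2\epsilon$. The average of $U-g_{p,w}(x)$ over group $j$ is at most $h(2^{-j}+\eta)$. At least half of that group therefore has deficit at most $t_j:=4h2^{-j}$.

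*The masses.* Give group $j$ total mass $2(2t_j)^d$, split equally. As in Subsection 5.1.4, the total is below $1/2$ and Assumption 2.1 holds for $t\ge t_J$. For $h\eta\le t<t_J$, every player of group $J$ has deficit at most $t$. For $t<h\eta$, a single maximizing player $p\neq0$ suffices, because $m_p\ge t_J^d/T\ge(h\eta)^d$. Since $1+\tau<d$,
$$\sum_pm_p\theta_p=O\Big(\frac{h^d}{k}\sum_{j\ge0}2^{(1+\tau-d)j}\Big)=O(h^{d+2}).$$
Inequality (2) completes the proof. ∎

### 5.2 Upper Bounds

Extend each constraint to $\mathbb R^n$ by $g(z,\delta)=\min_{x\in\mathcal X}\{g(x,\delta)+\|z-x\|\}$, and keep $G=\max_\delta g(\cdot,\delta)$. These functions are convex and 1-Lipschitz. Let $g'(y,\delta)$ be the least-norm subgradient. The *cut* of $\delta$ at $y$ is the affine minorant $z\mapsto g(y,\delta)+\langle g'(y,\delta),z-y\rangle$.

A binomial variable $k$ with parameters $(M,p)$ satisfies $\mathbb E[1/(k+1)]\le1/(Mp)$. Therefore
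$$\mathbb P(k=0)\le\frac1{Mp},\qquad\mathbb E[k^{-1};\,k\ge1]\le\frac2{Mp}.\tag{5}$$

#### 5.2.1 The value of a sampled problem

The first lemma reduces a bound on $Z(C)$ to estimates at fixed points.

**Lemma 5.3.** *Let $C$ be nonempty, compact and convex, with diameter at most $D$. Suppose that each $x\in C$ has a deterministic vector $v_x$ and a random affine function $\hat\ell_x\le\hat G$ such that*
$$\mathbb E[G(x)-\hat\ell_x(x)]+D\,\mathbb E\|\nabla\hat\ell_x-v_x\|\le b.$$
*Then $\mathbb EZ(C)\le b$.*

*Proof.* Let $L_x(z)=G(x)+\langle v_x,z-x\rangle$, and fix $a<\min_CG$. The open sets $\{L_x>a\}$ cover $C$, so finitely many of them do. The minimax theorem gives a deterministic convex combination of these $L_x$ that is at least $a$ on $C$. Also, on $C$,
$$\hat G\ge\hat\ell_x\ge L_x-\big(G(x)-\hat\ell_x(x)\big)-D\|\nabla\hat\ell_x-v_x\|.$$
Take the same convex combination, minimize over $C$, and take expectations. This gives $\mathbb E\min_C\hat G\ge a-b$. Let $a\uparrow\min_CG$. ∎

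The second lemma removes the objective without a Slater condition.

**Lemma 5.4.** *Let $\mathcal Y\subset\mathcal X$ be compact and convex, and suppose it contains a point with $G\le r$ and $f\le f^*+r$. Let $b>0$, and suppose $\mathbb EZ(C)\le b$ for every nonempty compact convex $C\subset\mathcal Y$. Put*
$$\hat f=\min\{f(x):x\in\mathcal Y,\ \hat G(x)\le r\},\qquad\hat{\mathcal X}=\{x\in\mathcal Y:f(x)\le\hat f\}.$$
*Then $f\le f^*+r$ on $\hat{\mathcal X}$, and $\min_{\hat{\mathcal X}}G\le r+6b$ with probability at least $5/6$.*

*Proof.* The first claim follows from $\hat G\le G$. For the second, let $f_1=\min\{f(x):x\in\mathcal Y,\ G(x)\le r+6b\}$. It suffices to show that $\mathbb P(\hat f<f_1)\le1/6$.

Fix $a<f_1$. On the deterministic set $C=\{x\in\mathcal Y:f(x)\le a\}$ we have $G>r+6b$. If $\hat f\le a$, then $C$ is nonempty and $Z(C)>6b$. By Markov's inequality, this has probability at most $1/6$. Let $a\uparrow f_1$. ∎

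#### 5.2.2 General decision sets

*Proof of the upper bound in Theorem 3.1.* Replace $g$ by $\max\{g,0\}$. This preserves the feasible set, Assumption 2.1 and the meaning of success. Now $0\le g\le G\le2$ on $\mathcal X$. Put $r=\epsilon/45$ and draw $\lceil1/(r^2\varphi(r))\rceil$ samples.

For $x\in\mathcal X$, let $\hat\ell_x$ be the average of the cuts at $x$ of those samples whose deficit is at most $r$. If there are none, let $\hat\ell_x=0$. Let $v_x$ be the mean of $g'(x,\delta)$ conditional on the deficit being at most $r$. By (5),
$$\mathbb E[G(x)-\hat\ell_x(x)]\le r+2r^2,\qquad\mathbb E\|\nabla\hat\ell_x-v_x\|^2\le3r^2.$$
Lemma 5.3 applies with $D=2$ and $b=7r$. Lemma 5.4, with $\mathcal Y=\mathcal X$, yields a set $\hat{\mathcal X}$ on which $f\le f^*+r$. With probability at least $5/6$, it contains a point $z$ with $G(z)\le43r$. Condition on such a set.

We finish with random feasibility steps in the manner of [8]. Start at $x_1\in\hat{\mathcal X}$ and run $N=\lceil24/(r^2\varphi(r))\rceil$ iterations. At iteration $k$, draw a fresh $\delta_k$. If $g(x_k,\delta_k)>44r$, move to the projection of $x_k-rg'(x_k,\delta_k)$ on $\hat{\mathcal X}$. Otherwise stay at $x_k$.

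Each move decreases $\|x_k-z\|^2$ by at least $r^2$, so there are at most $4/r^2$ moves. Whenever $G(x_k)>45r$, a move has conditional probability at least $\varphi(r)$. The expected number of such $k$ is thus at most $4/(r^2\varphi(r))\le N/6$. A uniformly chosen iterate has $G\le\epsilon$ with probability at least $5/6$. The total failure probability is at most $1/3$. ∎

#### 5.2.3 The Euclidean ball

Near any point, there is another point at which accurate values force accurate subgradients.

**Lemma 5.5.** *For every $x\in\mathbb R^n$ and $r>0$, there are $y\in B_r(x)$ and $v\in\mathbb R^n$ with the following property. For every $\delta$, its cut $\ell_\delta$ at $y$ and its deficit $\xi(\delta)$ at $y$ satisfy*
$$G(x)-\ell_\delta(x)\le r+\xi(\delta),\qquad\|\nabla\ell_\delta-v\|^2\le2\xi(\delta)/r.$$

*Proof.* Let $y$ maximize $G(z)-\|z-x\|^2/(2r)$ over $\mathbb R^n$, and put $v=(y-x)/r$. For all $z$,
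$$\ell_\delta(z)\le G(z)\le G(y)+\langle v,z-y\rangle+\|z-y\|^2/(2r).$$
The choice $z=y+r(\nabla\ell_\delta-v)$ gives the second inequality. Applying it to an index of deficit zero shows that $\|v\|\le1$, so $y\in B_r(x)$. Finally, $G(y)\ge G(x)$ and $\ell_\delta(x)\ge G(y)-\xi(\delta)-r$. ∎

*Proof of Proposition 4.2.* We verify the hypothesis of Lemma 5.3. Fix $x\in C$ and take $y,v,\xi$ from Lemma 5.5. Since $y\in B$, Assumption 2.1 applies at $y$. The least sampled deficit $\xi_{\min}$ satisfies
$$\alpha:=\mathbb E\xi_{\min}\le\int_0^\infty e^{-Mt^d}dt=\Gamma(1+1/d)\,M^{-1/d}.$$
Using the cut of the best sample, with $v_x=v$, bounds the quantity in Lemma 5.3 by
$$r+\alpha+D\sqrt{2\alpha/r}.\tag{6}$$
If $d<1$, then $\alpha=O(r^3/D^2)$ and (6) is $O(r)$.

Now let $d=1$ and $u=D/r$. Since $\Psi_1\ge1$, we have $\alpha\le r$. Thus (6) is $O(r)$ if $u<4$. For $u\ge4$ we average over $J=\lfloor\log_4u\rfloor$ scales. Note that $1+\ln u\le4J$, so $Mr\ge u^2/(4J)$.

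We have $Q(\xi\le t)\ge t$ on $[0,1]$. By quantile coupling, we can attach to each sample a uniform variable $U_i\in[0,1]$ with $\xi(\delta_i)\le U_i$, so that the pairs $(\delta_i,U_i)$ are i.i.d. For $j=1,\dots,J$, put $p_j=2^{-j}r$. Let shell $j$ consist of the samples with $U_i\in(p_j,2p_j]$. Its size is binomial with parameters $(M,p_j)$.

Let $E$ be the event that no shell is empty. On $E$, average the cuts at $y$ within each shell, and let $\hat\ell_x$ be the mean of these $J$ averages. Off $E$, use the cut of the best sample. Let $v_x$ be the mean over $j$ of $\mathbb E[\nabla\ell_{\delta_1}\mid U_1\in(p_j,2p_j]]$.

Every sample in a shell has deficit at most $r$, so $\mathbb E[G(x)-\hat\ell_x(x)]\le2r+\alpha\le3r$. Given the shell memberships, the gradients are independent. By Lemma 5.5, those in shell $j$ have variance at most $4p_j/r$. Hence (5) gives
$$\mathbb E\big[\|\nabla\hat\ell_x-v_x\|^2;E\big]\le\frac1{J^2}\sum_{j=1}^J\frac{4p_j}{r}\cdot\frac2{Mp_j}=\frac8{JMr}\le\frac{32}{u^2},$$
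$$\mathbb P(E^c)\le\frac{2^{J+1}}{Mr}\le\frac{8J2^J}{u^2}\le\frac8u.$$
Off $E$, the gradient error is at most 2. The quantity in Lemma 5.3 is therefore at most $3r+D(\sqrt{32}+16)/u\le25r$. ∎

*Proof of the upper bounds in Theorem 4.1.* Theorem 3.1 covers $d>1$. For $d\le1$, run Algorithm 1.

Apply Proposition 4.2 and Lemma 5.4 with $\mathcal Y=(1-r)B$, which contains $(1-r)x^*$. They show that $f\le f^*+r$ on $\hat{\mathcal X}$, and that $\min_{\hat{\mathcal X}}G=O(r)$ with probability at least $5/6$. Define
$$\gamma_k=\min\{G(z):z\in\hat{\mathcal X}\cap B_{D_k}(x_k)\},\qquad Z_k=\min_{C_k}G-\min_{C_k}\hat G_k.$$
Then $\gamma_0=\min_{\hat{\mathcal X}}G$. We claim that
$$\gamma_{k+1}\le\gamma_k+Z_k.\tag{7}$$

Suppose first that $\hat G_k(x_{k+1})\le\gamma_k$. Then $\min_{C_k}G\le\gamma_k+Z_k$. The set $C_k$ contains $x_{k+1}$ and has diameter at most $D_{k+1}$, so (7) follows.

Otherwise, let $z$ attain $\gamma_k$. Then $\hat G_k(z)\le\gamma_k<\hat G_k(x_{k+1})$. By convexity, every point of the segment $(x_{k+1},z]$ lies in $\hat{\mathcal X}$ and has a smaller value of $\hat G_k$ than $x_{k+1}$. The segment therefore lies outside $B_{D_k/\sqrt5}(x_k)$. It follows that $\|x_{k+1}-x_k\|=D_k/\sqrt5$ and $\langle x_{k+1}-x_k,z-x_{k+1}\rangle\ge0$. Hence
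$$\|z-x_{k+1}\|^2\le\|z-x_k\|^2-D_k^2/5\le D_{k+1}^2.$$
So $\gamma_{k+1}\le\gamma_k$, and (7) holds again.

Summing (7) gives $G(x_N)\le\gamma_N+D_N\le\gamma_0+\sum_kZ_k+r$. Each $C_k$ is fixed before its batch is drawn, so Proposition 4.2 gives $\mathbb E\sum_kZ_k\le c_d\sum_kr_k=O(r)$. By Markov's inequality, $\sum_kZ_k=O(r)$ with probability at least $5/6$. The method therefore succeeds when $r$ is a small enough constant multiple of $\epsilon$.

It remains to count samples. The function $\Psi_d(u)/u^d$ is nondecreasing on $[1,\infty)$, and $D_k/r_k=(2/r)\beta^{2k/3}\ge1$ for $k<N$. Thus
$$M_k\le1+\beta^{kd/3}\,r^{-d}\Psi_d(2/r).$$
Since $N=O(\ln(2/r))$, the total is $O(r^{-d}\Psi_d(2/r))$, which is the claimed order. ∎

## 6 Conclusion

Under a uniform level-set bound $\varphi_d$ alone, the fixed sampling scheme of [1] has optimal dimension-free sample complexity on general decision sets, up to a logarithm. Neither reuse of constraints nor adaptive choice of indices gives a polynomial saving. Such a saving needs further structure, for example regularity in the index, few variables, or a ball as decision set with $d<1$.

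Two questions remain open. One is whether polynomial dimension suffices for the lower bounds on the ball, or on polytopes when $d\le1$. The other is whether the logarithm in Theorem 3.3 can be removed.

## References

[1] B. Wei, W. B. Haskell and S. Zhao. Corporative stochastic approximation with random constraint sampling for semi-infinite programming. arXiv:1812.09017, 2018.

[2] G. Lan and Z. Zhou. Algorithms for stochastic optimization with expectation constraints. arXiv:1604.03887, 2016.

[3] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

[4] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230, 2008.

[5] T. Kanamori and A. Takeda. Worst-case violation of sampled convex programs for optimization with uncertainty. *Journal of Optimization Theory and Applications*, 152:171–197, 2012.

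[6] P. Mohajerin Esfahani, T. Sutter and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60:46–58, 2015.

[7] Z. Wang and R. M. Jungers. Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis. arXiv:2204.08733, 2022.

[8] B. T. Polyak. Random algorithms for solving convex inequalities. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001.

[9] F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.

[10] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[11] A. Agarwal, P. L. Bartlett, P. Ravikumar and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58:3235–3249, 2012.

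[12] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *Advances in Neural Information Processing Systems*, 2016.

[13] M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. In *Proceedings of IEEE Globecom*, 1987.

[14] A. Shamir. How to share a secret. *Communications of the ACM*, 22:612–613, 1979.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

[17] V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. In *Proceedings of STOC*, 2020.
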